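# Stability of Singular Distribution in One Step: A Short Proof of the Two-Phase Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhou, Jia, Chen and Cheng (2026) observed that the normalized singular values of Transformer weights settle early in training. For a one-layer model, they state that the per-step change of this spectrum falls below a bound $\varepsilon=O(\eta/\|W\|)$ after a threshold time, and that the loss then decreases by $O(\varepsilon^p)$ per step. We give short, self-contained proofs of both bounds. The first holds from initialization, so every threshold can be taken to be zero. The second holds for every exponent $p$ and needs neither smoothness nor an attention margin. No gradient of the model is computed in either proof. We also show that two stronger readings of the statements are false: $\varepsilon$ cannot be an arbitrary tolerance in the threshold formulas, and it cannot be replaced by the actual spectral change in the loss bound.

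## 1 Introduction

The loss of a language model falls quickly at the start of pre-training and slowly afterwards. Zhang et al. (2026) relate this change of pace to the *Stability of Singular Distribution* (SoSD), the early settling of each weight matrix's normalized singular values. Their main theorem (Theorem 4.5 there) concerns SoSD under gradient descent. A companion result (Theorem 4.9 there) connects it to the two phases of the loss.

Their arguments are the only ones we know for these results, and they depend heavily on the form of attention. They use eight auxiliary lemmas, a linearized softmax, upper and lower estimates for three gradients, and a system of differential inequalities. This raises a question:

<p align="center"><i>How much of the attention dynamics is needed to obtain SoSD and the slow phase?</i></p>

The answer is that a bound on the size of each update and a margin for the logits suffice. Our contributions are the following.

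1. **A One-Step Proof of SoSD.** We prove the main theorem, with its stability bound $\varepsilon(W)=O(\eta/\|W\|)$, at every step $t\ge0$ (Theorem 4.4). The proof is one identity and two triangle inequalities.

2. **A Direct Proof of the Two Phases.** We bound the slow phase by the remaining loss, which removes all gradient estimates and two hypotheses (Theorem 4.7). The fast phase follows from the descent inequality, under the step-size condition used in the original proof.

3. **The Scope of the Statements.** We do not prove the original threshold formulas for an arbitrary tolerance, or the printed bound on the loss decrease by the $p$-th power of the actual spectral change. Both are false under the stated assumptions, and Section 5 gives counterexamples. These play no part in the proofs of the theorems.

## 2 Related Work

**Spectral Dynamics of Transformers.** The model, the assumptions and both target statements are due to Zhang et al. (2026). Chen and Luo (2025) study an earlier two-stage picture, in which condensation is followed by rank collapse. Magakyan et al. (2026) report spectral stabilization in Muon momentum matrices. Ndubuaku et al. (2026) note that Weyl's inequality limits the per-step drift of singular values under orthogonalized updates. We use that inequality in the same way.

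**Perturbation Bounds and Margins.** Our tools are classical. Lemma A.1 is, within a factor of two, Lemma A.4 of Zhang et al., which they derive from von Neumann's trace inequality and Mirsky's inequality (Mirsky, 1960). We replace both by the min–max argument of Weyl (1912), combined with the normalization identity behind the inequality of Massera and Schäffer (1958). The descent inequality is standard (Nesterov, 2004). So is the exponential bound on cross-entropy in terms of a margin (Soudry et al., 2018; Lyu and Li, 2020). What we add is that these steps already give the theorems, together with the counterexamples that mark their limits.

## 3 The Singular Distribution and Its Variation

We write $|\cdot|$ for the Euclidean norm. For $d\times d$ matrices, the spectral, Frobenius and nuclear norms satisfy
$$\|W\|_2\le\|W\|_F\le\|W\|_*\le\sqrt d\,\|W\|_F .$$

**Definition 3.1 (Singular Distribution; Zhang et al., 2026).** For $W\neq0$, let $\Sigma(W)$ be the diagonal matrix of its singular values in decreasing order, and put $\hat\Sigma(W)=\Sigma(W)/\|W\|_*$. The *variation* of a sequence $(W_t)$ at step $t$ is
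$$\delta_t(W)=\|\hat\Sigma(W_{t+1})-\hat\Sigma(W_t)\|_F .$$

## 4 Theoretical Analysis

### 4.1 Setup

**Task and Model.** Fix an input $X\in\mathbb R^{n\times d}$, labels $y_1,\dots,y_n\in\{1,\dots,C\}$ and an output matrix $W_C\in\mathbb R^{d\times C}$. The trainable weights are $\theta=(W_Q,W_K,W_V)$, each of size $d\times d$. With softmax taken along rows, set
$$M=\frac{XW_QW_K^\top X^\top}{\sqrt d},\qquad A=\operatorname{softmax}(M),\qquad H=AXW_V,\qquad Z=HW_C .$$

**Loss Function.** The cross-entropy loss is
$$\mathcal L=\frac1n\sum_{i=1}^n\ln\Big(1+\sum_{c\ne y_i}e^{Z_{ic}-Z_{iy_i}}\Big)\ \ge 0. \tag{1}$$

**Optimization and Initialization.** The iterates are $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. We write $\mathcal L_t=\mathcal L(\theta_t)$ and $\Delta\mathcal L(t)=\mathcal L_t-\mathcal L_{t+1}$, and $W$ stands for any of the three trainable matrices. Zhang et al. use a small Gaussian initialization. Our theorems allow any initialization.

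### 4.2 Stability of Singular Distribution

We keep the original hypotheses. They leave the weight norm $\|\cdot\|$ unspecified, so we let it be any one of the three norms in Section 3.

**Assumption 4.1 (Increasing Norms).** For each $W$, the sequence $\|W_t\|$ is strictly increasing.

**Assumption 4.2 (Regularity).** There are constants $\kappa,G>0$ such that, for all $t$ and each $W$:

1. $W_t$ is invertible, with condition number at most $\kappa$;
2. $\partial\mathcal L/\partial H\neq0$ at $\theta_t$;
3. $\|\nabla_W\mathcal L(\theta_t)\|_F\le G$.

**Remark 4.3.** The proofs of our theorems use only item 3 and the fact that $W_t\ne0$. If $G$ bounds only the spectral norm of the gradient, replace it by $\sqrt d\,G$.

The main theorem of Zhang et al. takes a stability bound $\varepsilon(W)=O(\eta/\|W\|)$. It asserts that $\delta_t(W)<\varepsilon(W)$ once $t$ reaches
$$T_V=O\!\left(\frac{(1+\sqrt d)\eta G-\varepsilon v(0)}{\varepsilon C_V\sqrt d}\right),\qquad T_{QK}=O\!\left(\sqrt{C_0^2+2C_0\Lambda(\varepsilon)\eta G}\right) \tag{2}$$
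for the value matrix and for the query and key matrices, respectively. It follows that the bound holds for all three after a global threshold $T^*$. Here $v(t)=\|W_V(t)\|_F$, $q(t)=\|W_Q(t)\|_F$, $\Lambda(\varepsilon)=\ln\frac{1+\sqrt d}{\varepsilon q(0)\sqrt d}$, and $C_V,C_0$ are positive constants. We prove this with no waiting time.

**Theorem 4.4 (Stability of Singular Distribution).** *Under Assumptions 4.1 and 4.2, define*
$$\varepsilon_t(W)=\frac{2(1+\sqrt d)\,\eta G}{\|W_t\|}=O\!\left(\frac{\eta}{\|W_t\|}\right).$$
*Then, for each $W\in\{W_Q,W_K,W_V\}$ and all $t\ge s\ge0$,*
$$\delta_t(W)<\varepsilon_t(W)\le\varepsilon_s(W).$$
*In particular:*

1. *The stability bound holds with $T_V=T_{QK}=0$. These values satisfy (2), and the bound holds for all three matrices after any $T^*\ge0$.*
2. *A fixed tolerance $\varepsilon>0$ is met at every step from the first time, if there is one, at which $\|W_t\|\ge2(1+\sqrt d)\eta G/\varepsilon$.*

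Appendix B contains the proof. The mechanism is that one update moves the singular values by $O(\eta G)$, and normalization divides this movement by the size of the matrix. Since the stability bound already contains that size, no growth rate has to be computed.

### 4.3 Two-Phase Analysis of the Loss

**Definition 4.5 (Margin and Smooth Steps).** The *normalized logit margin* at time $t$ is
$$\omega_t=\min_i\min_{c\ne y_i}\frac{Z_{iy_i}-Z_{ic}}{\|W_V(t)\|_*}.$$
Step $t$ is *smooth* if $\nabla\mathcal L$ is $\beta$-Lipschitz on the segment $[\theta_t,\theta_{t+1}]$ for some $\beta\le1/\eta$.

**Remark 4.6.** For all $t>T_s=\max\{T^*,T_\beta\}$, where $T_\beta$ is a further threshold, Zhang et al. assume three conditions:

- **(a)** $\|\nabla_W\mathcal L(\theta_{t+1})-\nabla_W\mathcal L(\theta_t)\|\le\beta\|W_{t+1}-W_t\|$ for each $W$;
- **(b)** in each row of $M/(\|W_Q\|_*\|W_K\|_*)$, the largest entry exceeds all others by a positive margin;
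- **(c)** $\omega_t\ge\omega_{\min}>0$.

Our Phase II uses only (c). Their Phase I proof also applies the descent inequality to the early steps with $\eta=1/\beta$, although their statement does not list this condition. We make it explicit by requiring those steps to be smooth. Since $\mathcal L$ is infinitely differentiable, any fixed number of initial steps is smooth when $\eta$ is small enough.

**Theorem 4.7 (Two-Phase Dynamics).** *Under Assumptions 4.1 and 4.2, the following hold.*

1. ***Phase I (Fast Descent).*** *At every smooth step,*
$$\Delta\mathcal L(t)\ \ge\ \frac\eta2\|\nabla\mathcal L(\theta_t)\|_F^2\ \ge\ \frac1{8d\eta}\sum_W\big(\|W_t\|_*\,\delta_t(W)\big)^2. \tag{3}$$
*If steps $0,\dots,T_f$ are smooth, there is $D>0$ such that*
$$\Delta\mathcal L(t)\ge\frac{3D^2\eta}{2(1+\sqrt d)}\qquad\text{for all }t\le T_f .$$

2. ***Phase II (Slow Descent).*** *Let $\varepsilon=\max_W\varepsilon_t(W)$, so that $\delta_t(W)<\varepsilon$ for all three matrices. Whenever $\omega_t>0$, and for every $p>0$,*
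$$\Delta\mathcal L(t)\ \le\ \mathcal L_t\ \le\ (C-1)\left(\frac{p}{2(1+\sqrt d)\,\eta G\,\omega_t}\right)^{p}\varepsilon^p. \tag{4}$$
*Under condition (c), this gives $\Delta\mathcal L(t)=O(\varepsilon^p)$ for all $t>T_s$ and every $p>2$.*

Appendix C contains the proof. The two phases have separate causes:

- **Fast phase.** Moving the spectrum requires a gradient, and a smooth step turns that gradient into a loss decrease.
- **Slow phase.** A large value matrix with a positive margin leaves little loss to remove. Indeed, (4) also bounds the total decrease over all later steps.

## 5 Interpreting the Stability Bound

### 5.1 Arbitrary Tolerances

One might read (2) as a claim about every number $\varepsilon>0$, with no relation to $\eta/\|W\|$. Zhang et al. obtain (2) from the growth laws
$$v(t)\ge v(0)+C_Vt,\qquad q(t)\ge q(0)\exp\!\big(\tfrac12C_MC_Vt^2+C_0t\big), \tag{5}$$
where $C_M>0$ is another constant and $W_K$ is treated like $W_Q$.

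Wherever (5) holds, our argument recovers thresholds of the same form. Assumption 4.2 gives $\|W\|_F^2\le\|W\|_2\|W\|_*\le\kappa\|W\|_*^2/d$. By Lemma A.1, $\delta_t(W)<\varepsilon$ whenever
$$\|W_t\|_F\ge R:=\frac{2\sqrt\kappa\,(1+\sqrt d)\eta G}{\varepsilon\sqrt d}.$$
If they start below $R$, the two right-hand sides in (5) reach it at the times
$$\frac{R-v(0)}{C_V}\qquad\text{and}\qquad\frac{\sqrt{C_0^2+2C_MC_V\ln(R/q(0))}-C_0}{C_MC_V}.$$

However, (5) does not follow from the assumptions. It is inferred from lower bounds on gradient norms, which do not control the growth of the weights. Its second inequality also contradicts $q(t)\le q(0)+\eta Gt$ for large $t$. The next result shows that no other argument can justify this reading.

**Proposition 5.1.** *There is an instance with $n=d=2$, $XX^\top=2I$ and arbitrarily small initial weights, together with constants $c,K,\kappa,G>0$, that has the following property. For every $0<\eta<1/K$, Assumptions 4.1 and 4.2 hold, and*
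$$\delta_t(W)\ge c\,\eta\,(1-K\eta)^t\qquad\text{for all }t\text{ and each }W.$$

The proof is in Appendix D. In this instance, any threshold for the tolerance $\varepsilon$ is at least $\ln(c\eta/\varepsilon)/|\ln(1-K\eta)|$. This contradicts both parts of (2):

- For fixed $\eta$ and $\varepsilon\to0$, the lower bound has order $\ln(1/\varepsilon)$, whereas (2) gives $T_{QK}=O(\sqrt{\ln(1/\varepsilon)})$.
- For $\varepsilon=c\eta/2$ and $\eta\to0$, the lower bound has order $1/\eta$, whereas the expression for $T_V$ stays bounded.

A qualitative statement does survive. If all steps from time $s$ on are smooth, summing (3) gives
$$\sum_{t\ge s}\delta_t(W)^2\le\frac{8d\eta\,\mathcal L_s}{\|W_0\|^2}. \tag{6}$$
Every fixed tolerance is then met from some time on.

**Takeaway.** The relation $\varepsilon\propto\eta/\|W\|$, with a large enough constant, is an essential part of the main theorem.

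### 5.2 The Bound and the Actual Variation

The original Phase II statement is printed as $\Delta\mathcal L(t)\le O(\delta_t^{\,p})=O(\varepsilon^p)$ with $p>2$. Its proof addresses only the bound by $\varepsilon^p$, which is (4).

The intermediate bound by $\delta_t^{\,p}$ fails on every trajectory that satisfies Assumptions 4.1 and 4.2 and whose late steps are smooth. On such a trajectory, (3) gives $\Delta\mathcal L(t)\ge c'\delta_t^2$ for some $c'>0$. It also gives $\Delta\mathcal L(t)>0$, because Assumption 4.1 rules out a zero gradient. A bound $\Delta\mathcal L(t)\le K'\delta_t^{\,p}$ would then force $\delta_t^{\,p-2}\ge c'/K'$, contrary to (6). There is also an explicit example.

**Proposition 5.2.** *There is an instance satisfying Assumptions 4.1 and 4.2 and conditions (a)–(c) at all times, with $\beta=1/\eta$, in which $\Delta\mathcal L(t)>0$ and $\delta_t(W)=0$ for all $t$ and each $W$.*

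The proof is in Appendix D.

**Takeaway.** The slow phase is controlled by the stability bound, which measures the weight norm. It is not controlled by the observed movement of the spectrum.

## 6 Conclusion and Discussion

The SoSD theorem follows from a perturbation estimate for a single update, and the slow-descent bound follows from the size of the remaining loss. Neither proof requires an analysis of attention. The first applies to any update of Frobenius norm at most $\eta G$, and the second to any cross-entropy model with a positive normalized margin. Our counterexamples concern the mathematical statements and leave the empirical findings of Zhang et al. untouched. Predicting when the weights reach a given size is a separate problem that needs further hypotheses.

## Impact Statement

This paper is theoretical, and we foresee no direct societal consequences.

## Appendix A. Proof of the Auxiliary Lemma

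**Lemma A.1.** *If $W$ and $W+E$ are nonzero $d\times d$ matrices, then*
$$\|W\|_*\,\big\|\hat\Sigma(W+E)-\hat\Sigma(W)\big\|_F\le2\sqrt d\,\|E\|_F .$$

*Proof.* Let $a$ and $b$ be the ordered vectors of singular values of $W$ and $W+E$, and let $\alpha$ and $\alpha'$ be their sums. Then
$$\alpha\Big(\frac b{\alpha'}-\frac a\alpha\Big)=(b-a)-(\alpha'-\alpha)\frac b{\alpha'} .$$
We show that each term on the right has length at most $\sqrt d\,\|E\|_F$.

For the first term, use the min–max formula $a_i=\max_{\dim S=i}\min_{x\in S,\,|x|=1}|Wx|$. Adding $E$ changes each $|Wx|$ by at most $\|E\|_F$, so $|b_i-a_i|\le\|E\|_F$ for every $i$.

For the second term, the triangle inequality for the nuclear norm gives $|\alpha'-\alpha|\le\|E\|_*\le\sqrt d\,\|E\|_F$. The probability vector $b/\alpha'$ has length at most $1$. ∎

## Appendix B. Proof of Theorem 4.4

Apply Lemma A.1 to $W_t$ with $E=-\eta\nabla_W\mathcal L(\theta_t)$. For $t\ge s$,
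$$\delta_t(W)\le\frac{2\sqrt d\,\eta G}{\|W_t\|_*}<\frac{2(1+\sqrt d)\,\eta G}{\|W_t\|}=\varepsilon_t(W)\le\varepsilon_s(W),$$
where the last step is Assumption 4.1. Item 1 is the inequality $\delta_t(W)<\varepsilon_t(W)$ for all $t\ge0$. Item 2 is the case $\varepsilon_s(W)\le\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.7

**Part 1.** Put $g_t=\nabla\mathcal L(\theta_t)$. At a smooth step,
$$\Delta\mathcal L(t)=\eta\int_0^1\big\langle\nabla\mathcal L(\theta_t-u\eta g_t),\,g_t\big\rangle\,du\ \ge\ \eta\Big(1-\frac{\eta\beta}2\Big)\|g_t\|_F^2\ \ge\ \frac\eta2\|g_t\|_F^2 .$$
Lemma A.1 gives $\|\nabla_W\mathcal L(\theta_t)\|_F\ge\|W_t\|_*\delta_t(W)/(2\sqrt d\,\eta)$. Squaring and summing over $W$ proves (3). By Assumption 4.1, no $g_t$ vanishes, so we may take
$$D=\sqrt{(1+\sqrt d)/3}\ \min_{t\le T_f}\|g_t\|_F>0 .$$

**Part 2.** Put $\tau=\|W_V(t)\|_*$. Each exponent in (1) is at most $-\omega_t\tau$. Using $\mathcal L_{t+1}\ge0$, $\ln(1+x)\le x$ and $e^{x}\ge(x/p)^p$ for $x>0$, we get
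$$\Delta\mathcal L(t)\le\mathcal L_t\le(C-1)e^{-\omega_t\tau}\le(C-1)\Big(\frac p{\omega_t\tau}\Big)^p .$$
Since $1/\tau\le1/\|W_V(t)\|\le\varepsilon/\big(2(1+\sqrt d)\eta G\big)$, this is (4). ∎

**Remark C.1.** The original statement leaves $D$ unspecified. In the original proof it is some positive lower bound for $\max_W\|W_t\|_*\delta_t(W)$ over the early steps. For such a $D$, (3) gives $\Delta\mathcal L(t)\ge D^2/(8d\eta)$. This implies the stated bound with the same $D$ when $12d\eta^2\le1+\sqrt d$, and with a smaller $D$ otherwise.

## Appendix D. Proofs of Propositions 5.1 and 5.2

Both examples have two tokens, with signs $x_1=1$, $x_2=-1$ and labels $y_1=1$, $y_2=2$.

- **Example A.** Here $d=2$ and row $i$ of $X$ is $(x_i,1)$. The first row of $W_C$ is $w=(1,-1,2,-2)$, and its second row is zero.
- **Example B.** Here $d=1$, $X=(x_1,x_2)^\top$ and $W_C=w=(1,-1)$.

All three weights start at $sI$, for a small $s>0$. This initialization is deterministic. The original proofs use the Gaussian initialization only through its smallness.

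**Reduction to Two Scalars.** In Example A, conjugating all three weights by $\operatorname{diag}(-1,1)$ exchanges the two tokens and exchanges the classes $1\leftrightarrow2$ and $3\leftrightarrow4$. This preserves the loss. The gradient at a diagonal point is therefore diagonal, and the iterates stay diagonal.

In either example, let $q,k,v$ be the upper-left entries of the three weights. Then $\sum_jA_{ij}x_j=x_i\tanh(qk/\sqrt d)$, so
$$Z_{ic}=x_i\,m\,w_c,\qquad m=v\tanh(qk/\sqrt d),\qquad \mathcal L=\ell(m):=\ln\sum_ce^{mw_c}-m .$$
Any other diagonal entries remain equal to $s$, and $k_t=q_t$ by symmetry. Put $\phi(q)=\tanh(q^2/\sqrt d)$ and $r_t=-\ell'(m_t)$. Gradient descent becomes
$$v_{t+1}=v_t+\eta r_t\phi(q_t),\qquad q_{t+1}=q_t+\tfrac12\eta r_tv_t\phi'(q_t). \tag{7}$$

For $q>0$ we have $0<\phi<1$ and $0<\phi'\le2$, the latter because $\cosh^2u\ge1+u^2\ge\sqrt u$. Also $\ell'(0)=-1$, and $0<\ell''\le4$ because $\ell''$ is the variance of a nonconstant variable in $[-2,2]$. Finally, $\partial\mathcal L/\partial H_{i1}=-x_ir_t/2$, which is nonzero whenever $r_t\neq0$.

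**Proof of Proposition 5.1.** In Example A, $\ell'(m)\to1$ as $m\to\infty$, so $\ell'$ has a unique zero $m^*>0$. Take $s<m^*$, so that $r_0>0$. Set $B=m^*/\phi(s)$ and $K=4(1+2B^2)$, and let $\eta<1/K$.

Suppose $r_0,\dots,r_t>0$. Then $q$ and $v$ increase up to time $t+1$, and $v_t\le m_t/\phi(s)<B$. By (7),
$$m_{t+1}-m_t=(v_{t+1}-v_t)\phi(q_{t+1})+v_t\big(\phi(q_{t+1})-\phi(q_t)\big)\le\eta r_t(1+2B^2).$$
Since $\ell''\le4$, this gives $r_{t+1}\ge(1-K\eta)r_t>0$. By induction, $r_t\ge r_0(1-K\eta)^t$ for all $t$.

Moreover,
$$q_{t+1}-q_t\le\eta r_tB\le\frac B{\phi(s)}(v_{t+1}-v_t).$$
Thus $(q_t,v_t)$ stays in the rectangle $[s,\,s+B^2/\phi(s)]\times[s,B]$, which does not depend on $\eta$.

The singular values of the weights are $(q_t,s)$ and $(v_t,s)$, so all three norms strictly increase. Compactness of the rectangle bounds the gradients and condition numbers, and $r_t>0$ gives $\partial\mathcal L/\partial H\ne0$. This verifies both assumptions.

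The leading entry of $\hat\Sigma$ is $q_t/(q_t+s)$ or $v_t/(v_t+s)$. On the rectangle, (7) increases each of these by at least a fixed positive multiple of $\eta r_t$. The bound on $\delta_t$ follows. ∎

**Proof of Proposition 5.2.** In Example B, $\ell(m)=\ln(1+e^{-2m})$ and $r_t=2/(1+e^{2m_t})\in(0,1)$. By (7), $q_t$, $v_t$ and $m_t$ strictly increase, so $\Delta\mathcal L(t)>0$. Since $d=1$, we have $\hat\Sigma\equiv1$ and $\delta_t\equiv0$, and all condition numbers equal $1$.

The gradient magnitudes are bounded uniformly in $t$ and $\eta$:
$$r_t\phi(q_t)\le1,\qquad r_tv_tq_t\operatorname{sech}^2(q_t^2)\le r_tv_t\le2v_te^{-2v_t\phi(s)}\le1/\phi(s).$$
This verifies Assumptions 4.1 and 4.2. The normalized attention margin is $2$, and $\omega_t=2\phi(q_t)\ge2\phi(s)$, which gives (b) and (c).

For (a), consider the factors in the two gradient magnitudes. The factors $r_t$ and $\operatorname{sech}^2(q_t^2)$ decrease. The factors $v_t$, $q_t$ and $\phi(q_t)$ are bounded below by positive constants and change by $O(\eta)$ per step, uniformly in $t$. For small $\eta$, each gradient therefore keeps its sign and at most doubles in one step. Its change is at most its current magnitude, which equals $|W_{t+1}-W_t|/\eta$. This is (a) with $\beta=1/\eta$. ∎
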